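# The Price of Dynamic Range in Robust One-Bit Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many non-adaptive sign measurements are needed to recover, with failure probability $\delta\le 1/2$, the support of an $n$-dimensional vector with at most $k\le n/2$ nonzero entries whose magnitudes lie in $[1,D]$, $D\ge2$. The measurements are subject to Gaussian noise and, at a fixed rate in $(0,1)$, to outliers that do not depend on the matrix. The scale of the matrix is unconstrained. With $L=\log(n/\delta)$, we give a sparse, efficiently decodable design using**
$$O\Big(k\log(n/k)+kL\min\big\{1,\;D/\sqrt{\min\{k,L\}}\big\}\Big)$$
**measurements. We prove that no randomized design does better by more than a constant factor if $D$ is bounded or if $n/k$ is at least a fixed power of $L$, and by more than a factor $O(\sqrt{\log L})$ in any case. In particular, for fixed $\delta$ and $k=\Theta(n)$, the optimal number of measurements is $\Theta(n\sqrt{\log n})$ for bounded $D$, and $\Theta(n\log n)$ once $D\ge\sqrt{\log n\log\log n}$.**

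***Index Terms*—Support recovery, one-bit compressive sensing, dynamic range, outliers, minimax lower bounds, sketching.**

## I. Introduction

### A. Motivation

In one-bit compressive sensing [2], only the sign of each linear measurement is kept. A large entry of the signal can then hide a small one, so the difficulty of finding the support may depend on the *dynamic range*, the ratio of the largest to the smallest nonzero magnitude.

Gupta, Nowak and Recht [3] gave a non-adaptive procedure whose cost grows with the dynamic range, and an adaptive one whose cost does not. They asked whether a non-adaptive procedure can be information-theoretically optimal. Haupt and Baraniuk [1] responded with Sign-Sketch, which uses $O(k\log n)$ measurements at any dynamic range and tolerates a constant rate of outliers.

This leaves open what the optimum is. Counting supports shows only that $\Omega(k\log(n/k))$ measurements are needed, while Sign-Sketch uses $O(k\log(n/\delta))$ for failure probability $\delta$. The gap is a factor $\log n$ at linear sparsity, and a power of $k$ when $\delta$ is exponentially small. We show that neither bound is correct in general, and that the dynamic range governs where the optimum lies between them.

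### B. Problem Specification

Let $1\le k\le n/2$, $D\geq 2$ and $0<\delta\le1/2$. Write $\mathcal S(x)$ for the support of $x\in\mathbb R^n$. Call $x$ *admissible* if $|\mathcal S(x)|\le k$ and $1\le|x_j|\le D$ for all $j\in\mathcal S(x)$. As in [1], we observe
$$y=\operatorname{sgn}(Ax+w+o),\tag{1}$$
where $A$ is $m\times n$ and $w\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma\ge0$. We set $\operatorname{sgn}(0)=1$. Each outlier $o_i$ independently equals $v_i$ with probability $q$, and $0$ otherwise. The vector $v\in[-\infty,\infty]^m$ is arbitrary, but is fixed before $A$ and the noise are drawn. (A guarantee for finite $v$ extends to infinite $v$ by taking limits.)

A *scheme* consists of a random matrix $A$, with any distribution and no energy constraint, and a possibly randomized decoder $\widehat{\mathcal S}(y,A)$. It is *$\delta$-reliable* if $\Pr(\widehat{\mathcal S}\ne\mathcal S(x))\le\delta$ for each admissible $x$ and each $v$. Let $m^*$ be the least number of rows of a $\delta$-reliable scheme.

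Throughout, $q\in(0,1)$ is fixed. Positive constants $c,C$, and those implicit in asymptotic notation, may depend on $q$ but not on $n,k,D,\delta,\sigma$. Logarithms are natural and norms are Euclidean. Put
$$L=\log\frac n\delta,\qquad \Phi(D)=k\log\frac nk+kL\min\Big\{1,\frac{D}{\sqrt{\min\{k,L\}}}\Big\}.$$

### C. Our Contributions

We prove that $m^*=O(\Phi(D))$. Our main result is a converse for all schemes. It gives $m^*=\Theta(\Phi(D))$ when $D$ is bounded or $n/k\ge L^{\beta}$ for a fixed $\beta>0$, and it loses at most a factor $O(\sqrt{\log L})$ otherwise. For $L\le k$ the formula reads
$$\Phi(D)=k\log(n/k)+k\min\{L,\;D\sqrt L\}.$$

This has three consequences. First, the counting bound is not always attainable non-adaptively, even for $D=2$ and $\sigma=0$. Second, for bounded $D$ and $L\le k$, the cost of reliability is $k\sqrt L$ rather than $kL$. Third, a dynamic range of only $\sqrt{L\log L}$ is as hard as an unbounded one, and from that point on the measurement count of Sign-Sketch is optimal up to a constant.

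### D. Outline

Section II reviews Sign-Sketch. Section III presents our procedure and states the results. Related work is discussed in Section IV, and remaining questions in Section V. The Appendix contains the proofs.

## II. Review: Support Recovery by Sign-Sketch

Sign-Sketch [1] uses the matrices of Count-Sketch [4]. Coordinates are hashed repeatedly, with random signs, into $O(k)$ buckets. A support coordinate is often alone in an uncorrupted bucket, so its random signs are correlated with the observed bits. For other coordinates there is no correlation. Thresholding the empirical correlations gives the support after $O(L)$ repetitions.

We use the variant with independent entries suggested in [1, Sec. V], and allow it a few mistakes. Consider a vector with at most $N$ coordinates, of which at most $s\le N$ are nonzero, each of magnitude at least $1$. Take $M$ rows with entries $\alpha\xi_{ij}$, where $\alpha\ge1+\sigma$. The $\xi_{ij}$ are independent, equal to $+1$ or $-1$ with probability $1/(2s)$ each, and $0$ otherwise. Set $\gamma=(1-q)/8$ and
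$$Z_j=\frac sM\sum_{i=1}^M y_i\xi_{ij},\qquad \mathcal C=\{j:|Z_j|\ge\gamma\}.\tag{2}$$

**Lemma 1.** *For every $C'$ there is a $C$ such that the following holds for integers $1\le r\le s$. If $M\ge Cs\,(\log(2eN/r)+L/r)$, then $|\mathcal C\setminus\mathcal S|<r$ and $|\mathcal S\setminus\mathcal C|<r$ with probability at least $1-e^{-C'L}$.*

Taking $N=n$, $s=k$ and $r=1$ gives exact recovery from $O(kL)$ measurements.

## III. The Block Sign-Sketch Procedure

We split the signal into blocks with about $L$ nonzero entries each. In every block we estimate the amplitudes accurately enough for the small entries to become visible. Set
$$J=\lceil k/L\rceil,\qquad s=\min\{k,\lceil12L\rceil\}.$$
If $D\ge\sqrt s$, we simply use the exact recovery scheme of Section II. Otherwise, put
$$\ell=\log\frac{4en}{k},\quad r=\min\{s,\lceil L/\ell\rceil\},\quad \varepsilon=\frac1{3D\sqrt s},\quad\alpha=\frac{1+\sigma}{\varepsilon},\quad\kappa=\frac\gamma6 .$$
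Partition the coordinates uniformly at random into $J$ blocks whose sizes differ by at most one. Each block has its own rows and is decoded in three steps.

1) *Screening.* If $r<s$, form $\mathcal C$ by (2), with $M$ as in Lemma 1. If $r=s$, set $\mathcal C=\emptyset$. Let $H$ be the map that keeps the entries in $\mathcal C$ and the $r+\lceil r/\kappa^2\rceil$ other entries of largest magnitude, and sets the rest to zero.

2) *Refinement.* Let $u_0=0$, $\rho_0=1$, and $\rho_t=\kappa(1-\gamma/2)^{t-1}$ for $t\ge1$. Let $t_*$ be the first $t$ with $\rho_t\le\varepsilon$. For each $0\le t<t_*$, use a separate batch of $M_t=\lceil CL/\rho_t\rceil$ rows $\alpha a_i$, with $a_i$ standard Gaussian on the block, to compute
$$G_t=\frac1{M_t}\sum_i y_i\big(a_i-\langle a_i,u_t\rangle u_t\big)\mathbf 1\{|\langle a_i,u_t\rangle|\le\rho_t\},\qquad u_{t+1}=\frac{H(u_t+G_t)}{\|H(u_t+G_t)\|}.\tag{3}$$

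3) *Decision.* Write $\hat u=u_{t_*}$. Average $y_i\langle a_i,\hat u\rangle$ over $\lceil CL\rceil$ further Gaussian rows. If the average is below $\gamma/2$, declare the block empty. Otherwise output $\{j:|\hat u_j|>3\varepsilon/2\}$.

All rows are drawn in advance, so the measurements are non-adaptive.

### A. Main Results

**Theorem 1.** *In the setting of Section I-B, and with sufficiently large constants, Block Sign-Sketch is $\delta$-reliable and uses $O(\Phi(D))$ measurements.*

The converse places no condition on the matrix or the decoder.

**Theorem 2.** *In the setting of Section I-B, let*
$$\chi=\min\Big\{1,\frac{\log(n/k)}{\log L}\Big\}.$$
*Every $\delta$-reliable scheme has $m\ge c\,\Phi(\max\{1,D\sqrt\chi\})$. If $L\ge k$, then $m\ge c\,\Phi(D)$.*

The next two statements follow by substitution.

**Corollary 1.** *We have $m^*=\Theta(\Phi(D))$ under any one of the following conditions:*

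- *$D\le D_0$, with constants depending on $D_0$;*
- *$n/k\ge L^\beta$, with constants depending on $\beta>0$;*
- *$L\ge k$;*
- *$D\ge\sqrt{L\log L}$.*

*In all cases, $\Phi(D)/m^*=O(\sqrt{\log L})$.*

**Corollary 2.** *(a) Let $\delta$ be constant or a fixed negative power of $n$. Then*
$$m^*=\begin{cases}\Theta\big(k\log(n/k)+k\sqrt{\log n}\big)&\text{for bounded }D,\\ \Theta(k\log n)&\text{for }D\ge\sqrt{\log n\log\log n}.\end{cases}$$
*(b) Let $k\le n^{1-\beta}$ for a fixed $\beta>0$, and let $e^{-k}\le\delta\le1/n$. Then, for every $D\ge2$,*
$$m^*=\Theta\Big(k\log n+k\min\big\{\log(1/\delta),\;D\sqrt{\log(1/\delta)}\big\}\Big).$$

The idea behind Theorem 2 is as follows. Scale the large entries to order one, and let $T\approx m/k$. If the amplitudes are uncertain by $\eta$, about $\eta m$ of the bits are undecided. For $\eta\approx1/T$ there are fewer such bits than amplitudes. The effect of an extra entry of size $1/D$ on these bits can then be cancelled by moving the other amplitudes a distance $O(1/D)$. Under a Gaussian prior of width $\eta$, this move has likelihood cost $\exp(-O(T^2/D^2))$. A further $O(T+T^2/D^2)$ bits may still change, and these can be explained as outliers. Reliability therefore forces $L=O(T+T^2/D^2)$.

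The main difficulty is that the undecided rows depend on the signal. For an arbitrary matrix, they could be exactly the rows on which cancellation is impossible. We rule this out by showing that they carry too little information about the support. This step is the source of the factor $\chi$.

### B. Computational Complexity Analysis

When $D<\sqrt s$, each block has $O(s\ell+LD\sqrt s)=O(L^2)$ rows, so each column of $A$ has $O(L^2)$ nonzero entries. The decoder reads each of them $O(1)$ times, and $H$ takes linear time. When $D\ge\sqrt s$, a column has $O(L)$ nonzero entries on average. In both cases, acquisition and decoding take $O(nL^2)$ expected arithmetic operations.

## IV. Connections with Existing Work

Several works after [1] consider one-bit support recovery for a fixed signal. Li [5] uses heavy-tailed designs and $O(k\log(n/\delta))$ measurements. Li and Mazumdar [6] obtain sublinear decoding time with $O(k\log k\log n)$ measurements. For binary signals under a power constraint, Mazumdar and Sangwan [7] prove an upper bound of order $(k+\sigma^2)\log n$ and a lower bound of order $(k+\sigma^2)\log(n/k)$.

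The closest earlier converse is that of Scarlett and Cevher [8, Cor. 4]. They show that $\Omega(n\sqrt{\log n})$ one-bit measurements are needed at linear sparsity for i.i.d. Gaussian matrices, fixed amplitudes and a particular scaling of the Gaussian noise. Our bound has a different cause, the uncertainty in the amplitudes, and holds for every matrix. The $\Omega(n\log n)$ bound of [9], with which [1] compares itself, assumes normalized i.i.d. matrices and so does not conflict with Theorem 1. Our $\Omega(k\log n)$ bound for large $D$ parallels a known result in group testing [10].

In the noiseless *universal* problem, one matrix must work for all signals. There the cost is $k^2$ up to logarithms for unbounded dynamic range [11]. Bansal et al. [12] show that it is $Dk^{3/2}$ up to logarithms for Gaussian matrices, in a range of parameters. Our model is different, but $\Phi$ takes these same two values at $L\approx k$.

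The components of our decoder are known. Its first Gaussian step is the linear estimator of [13]. Restricting updates to a shrinking band comes from active learning of halfspaces [14], [15], the iteration resembles binary iterative hard thresholding [16], and the enlarged thresholding level is from [17].

The converse also borrows several ideas. Freezing nearly tight constraints in stages is reminiscent of Kim and Roche [18] and of Lovett and Meka [19]. Leave-one-out leverage scores are used as in [20]. Lemma 4 is a compression argument in the spirit of [21].

## V. Discussion

The results give a separation between adaptive and non-adaptive measurement, the issue raised in [3]. An adaptive version of our procedure knows $u_t$ before step $t$, so it need only measure the rows that pass the indicator in (3). There are $O(L)$ such rows per step on average, and $O(\log L)$ steps. For bounded $D$, fixed $\delta$ and $k=\Theta(n)$, it therefore takes $O(n\log\log n)$ measurements on average. Every non-adaptive scheme needs $\Omega(n\sqrt{\log n})$.

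The proof of Theorem 2 treats $w$ as an arbitrary fixed offset. The theorem therefore remains true if the quantizers have arbitrary non-adaptive thresholds.

Three questions remain. We have not removed the factor $\sqrt\chi$, which matters only when $n/k=L^{o(1)}$ and $D$ is unbounded but below $\sqrt{L\log L}$. The converse uses $q>0$, and we do not claim it for outlier-free measurements. Finally, our design uses a gain $\alpha=O((1+\sigma)L)$, and the optimum under an energy constraint may be different.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

We use Bernstein's inequality in the following form. If $X_1,\dots,X_M$ are independent and $\mathbb E|X_i|^p\le5\,p!\,\rho$ for all integers $p\ge2$, then
$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge bM\rho\Big)\le2e^{-cb^2M\rho},\qquad 0<b\le1.\tag{4}$$

*Proof of Lemma 1.* Condition on everything in row $i$ except $\xi_{ij}$, and let $z$ be the resulting contribution to the measurement. The conditional mean of $y_i\xi_{ij}$ is
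$$\frac{\operatorname{sgn}(z+\alpha x_j)-\operatorname{sgn}(z-\alpha x_j)}{2s}.$$
This vanishes if $x_j=0$. Otherwise its product with $\operatorname{sgn}(x_j)$ is nonnegative, and equals $1/s$ when $|z|<\alpha$. That event has probability at least $0.68(1-q)(1-1/s)^{s-1}\ge2\gamma$. Hence $\mathbb EZ_j=0$ off $\mathcal S$, and $\operatorname{sgn}(x_j)\mathbb EZ_j\ge2\gamma$ on $\mathcal S$.

If there are $r$ misses or $r$ false alarms, some signed sum of $r$ of the $Z_j$ deviates from its mean by at least $r\gamma$. Such a sum equals $(s/M)\sum_iX_i$, where $|X_i|$ is at most a $\mathrm{Bin}(r,1/s)$ variable. Thus $\mathbb E(e^{|X_i|}-1)\le5r/s$, and (4) applies with $\rho=r/s$. A union bound over at most $(2eN/r)^r$ signed sums gives failure probability at most $2(2eN/r)^re^{-crM/s}$. ∎

*Proof of Theorem 1.* If $D\ge\sqrt s$, then $\Phi(D)\ge kL$ and Lemma 1 suffices. Assume $D<\sqrt s$. Call an event *very likely* if it fails with probability at most $e^{-C'L}$, where $C'$ can be made as large as desired by increasing the constants in the procedure.

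*1) Blocks and screening.* Every block has at most $N=2ns/k$ coordinates, and $Js=O(k)$. If $s<k$, the number of support coordinates in a block is hypergeometric with mean at most $2L$. By the Chernoff bound, some block contains more than $s$ of them with probability at most $n2^{-12L}\le\delta/2$. Exclude this event, and let $x$ and $\mathcal S$ now refer to one block.

We have
$$r\log(2eN/r)=r\ell+r\log(s/r)\le L+\ell+s=O(L).\tag{5}$$
If $r<s$, then $r\ge L/\ell$, so screening takes $O(sL/r)=O(s\ell)$ rows. Whether or not $r<s$, it is very likely that $|\mathcal C|\le2s$ and $|\mathcal S\setminus\mathcal C|\le r$. Assume this.

Let $z^*$ be supported on $\mathcal S$, let $z$ be arbitrary, and let $\Omega$ be the union of $\mathcal S$ and the coordinates of $z$ kept by $H$. At most $r$ coordinates of $\Omega$ are discarded. Each is no larger in magnitude than each of at least $r/\kappa^2$ kept coordinates outside $\mathcal S$. Therefore
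$$\|H(z)-z^*\|\le(1+\kappa)\|(z-z^*)_\Omega\|.\tag{6}$$

*2) The mean update.* Suppose $x\ne0$ and put $\theta=x/\|x\|$. A Gaussian row yields $y_i=\operatorname{sgn}(\langle a_i,\theta\rangle+\zeta_i)$. Here $\zeta_i=(w_i+o_i)/(\alpha\|x\|)$ is independent of $a_i$, and $\Pr(|\zeta_i|\le\varepsilon)\ge0.68(1-q)$. With $\varphi$ the standard normal density, $\mathbb E[y_ia_i\mid\zeta_i]=2\varphi(\zeta_i)\theta$. Hence $\mathbb EG_0=\gamma_0\theta$ for some $\gamma_0\in[\gamma,1]$.

For $1\le t<t_*$, condition on the earlier batches and suppose $\|u_t-\theta\|\le\rho_t$. Write $\theta=\omega u_t+\theta^\perp$ with $\theta^\perp\perp u_t$. Integrate first over the part of $a_i$ orthogonal to $u_t$, and then over $\langle a_i,u_t\rangle$. Given a finite $\zeta_i$, the mean of the $i$th summand in (3) is
$$2\varphi(\zeta_i)\,\Pr\big(|\mathcal N(-\omega\zeta_i,\|\theta^\perp\|^2)|\le\rho_t\big)\,\theta^\perp,$$
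and it is zero for infinite $\zeta_i$. The coefficient always lies in $[0,1]$. If $|\zeta_i|\le\varepsilon$, then $|\omega\zeta_i|\le\rho_t$ and $\|\theta^\perp\|\le\rho_t$, so the coefficient is at least $2\varphi(1)\Pr(0\le\mathcal N(0,1)\le2)>0.23$. Thus $\mathbb EG_t=\gamma_t\theta^\perp$ with $\gamma_t\in[\gamma,1]$.

*3) Contraction.* Along any unit vector, a summand of (3) has $p$th absolute moment at most $p!\,\rho_t$. By (5), there are $e^{O(L)}$ possible sets $\Omega$, each of size $O(L)$. Apply (4) on a $1/2$-net of the unit sphere of each $\mathbb R^\Omega$. It follows that, very likely,
$$\|(G_t-\mathbb EG_t)_\Omega\|\le\kappa^2\rho_t\quad\text{for all }\Omega.$$

For $t=0$, (6) gives $\|H(G_0)-\gamma_0\theta\|\le2\kappa^2$. Hence $\|u_1-\theta\|\le4\kappa^2/\gamma\le\rho_1$.

For $t\ge1$, we have $u_t+\mathbb EG_t-\theta=(1-\omega)u_t-(1-\gamma_t)\theta^\perp$ and $1-\omega\le\rho_t^2/2$. By (6), the vector $z=H(u_t+G_t)$ satisfies
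$$\|z-\theta\|\le(1+\kappa)(1-\gamma+\kappa/2+\kappa^2)\rho_t\le(1-\gamma+2\kappa)\rho_t .$$
Also $\|z\|\ge1-\kappa$ and $\|z-\theta\|^2\ge\|z\|\,\|u_{t+1}-\theta\|^2$. Hence $\|u_{t+1}-\theta\|\le(1-\gamma+3\kappa)\rho_t=\rho_{t+1}$.

*4) Conclusion.* By induction, $\|\hat u-\theta\|\le\varepsilon$. The nonzero entries of $\theta$ have magnitude at least $3\varepsilon$, so thresholding recovers $\mathcal S$. The statistic in the decision step has mean at least $0.9\gamma$ in this case, and mean $0$ if $x=0$. By (4), that test is very likely to be correct.

We have used $O(nL)$ very likely events in all. For large $C'$, their total failure probability is at most $\delta/2$.

The $M_t$ grow geometrically and sum to $O(L/\varepsilon)$. The total number of rows is therefore
$$O\big(J(s\ell+LD\sqrt s)\big)=O\big(k\ell+(k+L)D\sqrt s\big)=O(\Phi(D)).\qquad∎$$

### B. Proof of Theorem 2

*1) Preliminaries.* Rescale so that admissible magnitudes lie in $[1/D,1]$, an interval that contains $[1/2,1]$. Choose the $v_i$ independently and uniformly from $\{\pm\infty\}$. The output $y(x)$ is then obtained from the *clean word* $\operatorname{sgn}(Ax+w)$ by flipping each bit independently with probability $q/2$. If the clean words of $x$ and $x'$ differ in at most $K$ places, then for every set $Y$ of words,
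$$\Pr(y(x')\in Y)\ge(q/2)^K\Pr(y(x)\in Y).\tag{7}$$

We fix $A$, $w$ and the decoder's random seed, and obtain bounds that are uniform in them. We average over them only when invoking reliability. Our random signals are independent of the scheme, so the probability that such a signal is admissible and wrongly decoded is at most $\delta$. Write $a_i$ for row $i$ of $A$, and $a_{i,V}$ for its restriction to a set $V$.

By Ball's theorem [22], every hyperplane section of a unit cube has volume at most $\sqrt2$. So if $z$ is uniform on $[0.7,0.8]^V$ and $a\in\mathbb R^V$ is nonzero, then
$$\Pr(|\langle a,z\rangle+b|\le u\|a\|)\le30u\qquad(b\in\mathbb R,\ u\ge0).\tag{8}$$

*2) Two elementary bounds.* There are more than $\binom nk$ supports, and the decoder has at most $2^m$ outputs. Hence $2^m>\frac12\binom nk$. This gives $m\ge1$ and
$$m\ge\tfrac12k\log_2(n/k).\tag{9}$$
If $L$ is bounded, so is $n$, and (9) proves the theorem. Assume from now on that $L$ exceeds a large constant.

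Choose a uniform $k$-set $V$ and a uniform $j\in V$. Let $x$ be uniform on $[0.7,0.8]^{V\setminus\{j\}}$ and zero elsewhere, and let $x'=x+e_j/D$. Given $V$ and a row with $a_{i,V}\neq0$, at most one $j\in V$ has $a_{ij}^2>\|a_{i,V}\|^2/2$. For any other $j$, (8) shows that the $i$th clean bits of $x$ and $x'$ differ with probability at most $43|a_{ij}|/(D\|a_{i,V}\|)$. By Cauchy–Schwarz and Markov's inequality, with probability at least $3/4$ the clean words differ in at most
$$K_0=4m\Big(\frac1k+\frac{43}{D\sqrt k}\Big)$$
places. Reliability at $x'$ and (7) now give $\Pr(\widehat{\mathcal S}(y(x))=V)\ge(q/2)^{K_0}/4$.

Given $x$, however, $j$ is uniform on $n-k+1$ indices, and each index corresponds to a different wrong answer. The same probability is therefore at most $\delta/(n-k+1)\le2e^{-L}$. Thus $K_0\ge cL$, that is,
$$m\ge ckL\min\{1,D/\sqrt k\}.$$
Together with (9), this proves the theorem for $L\ge k$.

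For the rest of the proof, assume $L<k$. We may also assume $m\le kL$. Put
$$h=\lfloor e^{-20}k\rfloor,\qquad T=m/h,\qquad\Lambda=\log(n/h).$$
By (9), $20\le\Lambda\le T$. Also $T\le CL$.

*3) A signal revealed in stages.* Choose disjoint $h$-sets $B,B',U$ uniformly at random, and put $\Gamma=B\cup B'$. Let $x^0$ be uniform on $[0.7,0.8]^\Gamma$, equal to $1/D$ on $U$, and zero elsewhere. For a parameter $0<\eta\le10^{-3}$, define
$$\eta_t=2^{-t}\eta,\qquad x^t=x^{t-1}+\eta_tg_t\quad(t\geq1),\qquad x=\lim_t x^t,$$
where the $g_t$ are independent standard Gaussian vectors on $\Gamma$. Call $x$ *regular* if $x_\Gamma\in[0.6,0.9]^\Gamma$. A regular $x$ is admissible.

The *margin* of row $i$ at $z$ is
$$\mu_i(z)=|\langle a_i,z\rangle+w_i|/\|a_{i,\Gamma}\|,$$
with $\mu_i=\infty$ if $a_{i,\Gamma}=0$. Put $b_t=4(t+1)\eta_t$. Row $i$ is *frozen* at time
$$t_i=\min\{t\ge1:\mu_i(x^{t-1})\le b_t\},$$
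where $t_i=\infty$ if there is no such $t$. Let $\nu_i$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\mu_i(x)$. Let $W_i=\eta_{t_i}^{-2}$ if $t_i<\infty$, and $W_i=\mu_i(x)^{-2}$ otherwise. With $\mathsf H$ denoting Shannon entropy, we claim that
$$\Pr(t_i<\infty)\le C\eta,\quad \mathbb EW_i\le C/\eta,\quad \mathsf H(t_i)\le C\eta\log(1/\eta),\quad \mathsf H(\nu_i)\le C.\tag{10}$$

To prove this, note that $b_t\le4\eta$ and $b_t-b_{t+1}=2t\eta_t$. For $t\ge1$, consider the two events
$$\{t_i=t+1\}\qquad\text{and}\qquad\{t_i=\infty,\ \mu_i(x)\le b_{t+1}\}.\tag{11}$$
Each requires the margin to drop from above $b_t$ at $x^{t-1}$ to at most $b_{t+1}$ at a later point, namely $x^t$ or $x$. The normalized increment is Gaussian with variance at most $\frac43\eta_t^2$. It exceeds $2t\eta_t$ in magnitude with probability at most $e^{-3t^2/2}$. Given all the Gaussian vectors, (8) applied to $x^0$ shows that the later margin is at most $b_{t+1}$ with probability at most $120\eta$. Each event in (11) thus has probability at most $120\eta e^{-3t^2/2}$. Also $\Pr(t_i=1)\le120\eta$ and $\Pr(\mu_i(x)\le u)\le30u$.

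These estimates give the first, third and fourth bounds in (10). For the second, frozen rows contribute at most $\sum_{t\ge0}120\eta e^{-3t^2/2}\eta_{t+1}^{-2}\le C/\eta$. Unfrozen rows with $\mu_i(x)>b_2$ contribute at most $\int_{b_2}^\infty60u^{-2}\,du\le C/\eta$. The remaining unfrozen rows contribute at most $\sum_{t\ge1}120\eta e^{-3t^2/2}b_{t+2}^{-2}\le C/\eta$.

*4) Cancelling a coordinate.* For $j\notin B$, let $d^t(j)$ be the vector of least norm, if there is one, that

- is supported on $B\cup\{j\}$ and has $j$th entry $1$, and
- is orthogonal to every $a_i$ with $t_i\le t$.

Thus $d^0(j)=e_j$. If all these vectors exist, they eventually equal a vector $d(j)$. Call $j$ *light* if $d(j)$ exists and $\|d(j)-e_j\|\le1/10$. For light $j$ and a parameter $\tau\in(0,1]$, define
$$Q(j)=\sum_{t\ge1}\frac{\|d^t(j)-d^{t-1}(j)\|^2}{\eta_t^2},\qquad N(j)=\Big\{i:\tau|\langle a_i,d(j)\rangle|>\tfrac12\nu_i\|a_{i,B}\|\Big\}.$$
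If $|\lambda|\le\tau$, the clean words of $x$ and $x+\lambda d(j)$ agree outside $N(j)$. Indeed, in any other row the change is either zero or smaller than $\nu_i\|a_{i,\Gamma}\|\le|\langle a_i,x\rangle+w_i|$.

Given $K>0$, call $j$ *good* if it is light, $\tau^2Q(j)\le K$ and $|N(j)|\le K$.

**Lemma 2.** *For $j$ uniform in $B'$,*
$$\Pr(j\text{ is not light})\le C\eta T,\qquad \mathbb E\big[(\tau^2Q(j)+|N(j)|)\mathbf 1\{j\text{ light}\}\big]\le C(T+\tau^2T/\eta).$$

*Proof.* Condition on $\Gamma$, $U$, the whole process $(x^t)$, and the set $V=B\cup\{j\}$. The process does not depend on how $\Gamma$ is split. So the $t_i$ and $\nu_i$ are now fixed, and $j$ is uniform on $V$.

Let $P_t$ be the orthogonal projection of $\mathbb R^V$ onto the span of $\{a_{i,V}:t_i\le t\}$, and let $P$ be its eventual value. Write $\pi_t=(P_t)_{jj}$ and $\pi=P_{jj}$. The vector $d^t(j)$ exists exactly when $\pi_t<1$, and then
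$$d^t(j)=\frac{(I-P_t)e_j}{1-\pi_t},\qquad\|d^t(j)\|^2=\frac1{1-\pi_t}.$$
Hence $j$ is light exactly when $\pi\le1/101$. The average of $\pi$ over $j$ is $\operatorname{rank}(P)/(h+1)\le|\{i:t_i<\infty\}|/h$. The first claim follows from (10) and Markov's inequality.

The constraint sets defining $d^t(j)$ are nested affine spaces. So for light $j$, Pythagoras' theorem gives
$$\|d^t(j)-d^{t-1}(j)\|^2=\frac1{1-\pi_t}-\frac1{1-\pi_{t-1}}\le2(\pi_t-\pi_{t-1}).$$
The average of $\pi_t-\pi_{t-1}\geq0$ over $j$ is at most $|\{i:t_i=t\}|/h$. The average of $Q(j)\mathbf 1\{j\text{ light}\}$ is therefore at most $(2/h)\sum_iW_i$.

Frozen rows never belong to $N(j)$. Fix an unfrozen row $i$. At most one $j\in V$ has $a_{ij}^2>\|a_{i,V}\|^2/2$. For any other light $j$ we have $\|a_{i,B}\|^2\ge\|a_{i,V}\|^2/2$, so $i\in N(j)$ implies
$$\big((I-P)a_{i,V}\big)_j^2>\frac{\nu_i^2\|a_{i,V}\|^2}{9\tau^2}.$$
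The left sides sum over $j\in V$ to at most $\|a_{i,V}\|^2$. So there are at most $9\tau^2/\nu_i^2\le9\tau^2(1+4W_i)$ such $j$. Summing over $i$, dividing by $h+1$ and using (10) completes the proof. ∎

Each coordinate of $x_\Gamma-x^0_\Gamma$ has variance $\eta^2/3$, and $2h\le e^L$. A Gaussian tail bound and Lemma 2 therefore give constants $c_1,C_1$ with the following property. If
$$\eta\le\frac{c_1}{\max\{T,\sqrt L\}},\qquad K\ge C_1\Big(T+\frac{\tau^2T}\eta\Big),\tag{12}$$
then $x$ is regular with probability at least $0.99$, and for $j$ uniform in $B'$,
$$\Pr(j\text{ is not light})+\frac2K\,\mathbb E\big[(\tau^2Q(j)+|N(j)|)\mathbf 1\{j\text{ light}\}\big]\le0.01.\tag{13}$$
In particular, such a $j$ is good with probability at least $0.99$.

The next lemma shows that a change in a good coordinate is hard to detect.

**Lemma 3.** *Condition on $B,B',U,x^0$ and the coordinates of all $g_t$ outside $B$. Fix $j\notin B$, a number $|\lambda|\le\tau$, and a set $Y$ of words. Then*
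$$\Pr\big(y(x+\lambda e_j)\in Y,\ x_B\in[\tfrac12,1]^B\big)\ge e^{-CK}\Pr\big(y(x)\in Y,\ j\text{ good},\ x_B\in[0.6,0.9]^B\big)^2 .$$

*Proof.* Let $g=(g_t)$ now denote only the coordinates in $B$, and regard $x$ as a function $x(g)$. Define
$$f_t=\lambda\big(d^t(j)-d^{t-1}(j)\big)/\eta_t\in\mathbb R^B$$
until the first time that $d^t(j)$ fails to exist or the running sum of the $\|f_t\|^2$ would exceed $K$. From that time on, set $f_t=0$. Then $\sum_t\|f_t\|^2\le K$, and $f_t$ depends only on $g_1,\dots,g_{t-1}$. Put
$$Z=\exp\Big(-\sum_t\langle f_t,g_t\rangle-\tfrac12\sum_t\|f_t\|^2\Big).$$
Integrating one stage at a time (the discrete Girsanov formula) shows that $g+f$ is a standard Gaussian sequence under the measure with density $Z$, and that $\mathbb EZ^{-1}\le e^K$. Passing to infinitely many stages is justified because the partial densities form an $L^2$-bounded martingale. By Cauchy–Schwarz, every measurable $\psi$ with values in $[0,1]$ satisfies
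$$\big(\mathbb E\psi(g+f)\big)^2\le\mathbb E[Z\psi(g+f)]\;\mathbb EZ^{-1}\le e^K\,\mathbb E\psi(g).\tag{14}$$

Let $\psi(g)$ be the probability, given $g$, of the event on the left side of the lemma. Suppose that $j$ is good and $x_B\in[0.6,0.9]^B$. Then $f$ is never stopped, and
$$x(g+f)+\lambda e_j=x(g)+\lambda d(j).$$
Since $j$ is light, the entries of this vector on $B$ lie in $[1/2,1]$. Its clean word differs from that of $x(g)$ in at most $K$ places. By (7), $\psi(g+f)\ge(q/2)^K\Pr(y(x)\in Y\mid g)$. Substituting into (14) proves the lemma. ∎

In both applications below, we take $Y=\{y:\widehat{\mathcal S}(y)=\Gamma\cup U\}$ and apply Lemma 3 on the event $x_{B'}\in[0.6,0.9]^{B'}$. The index $j$ and the number $\lambda$ do not depend on the Gaussian coordinates in $B$. The signal $x'=x+\lambda e_j$ will be admissible whenever, in addition, $x_B\in[1/2,1]^B$. Averaging over all remaining randomness by Jensen's inequality gives
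$$\Pr\big(y(x')\in Y,\ x'\text{ admissible}\big)\ge e^{-CK}\Pr\big(y(x)\in Y,\ j\text{ good},\ x\text{ regular}\big)^2.\tag{15}$$

*5) Deleting a large entry.* Take $\tau=1$, and choose $\eta$ and $K$ with equality in (12). Let $j$ be uniform in $B'$, and let $\lambda=-x_j$. The probability on the right of (15) is at least $0.98-\delta\ge1/4$.

Given $x'$, the index $j$ is uniform outside $\mathcal S(x')$. The event on the left of (15) requires the particular wrong answer $\mathcal S(x')\cup\{j\}$, so its probability is at most $\delta/(n-3h+1)\le2e^{-L}$. Hence $L\le CK\le C\,T\max\{T,\sqrt L\}$, which gives
$$T\ge c\sqrt L.\tag{16}$$
This already proves the theorem for bounded $D$.

*6) Inserting a small entry.* To gain the factor $D$ we need good indices *outside* the support, where the symmetry used in Lemma 2 is not available. Put $\chi'=\min\{1,\Lambda/\log T\}$, and choose
$$\tau=\frac1D,\qquad\eta=\frac{c_2\chi'}T,\qquad K=\max\Big\{C_1,\frac8{c_2}\Big\}\Big(T+\frac{\tau^2T}\eta\Big),\qquad\epsilon=e^{-\Lambda/2}.$$
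By (16), condition (12) holds if the constant $c_2$ is small enough.

**Lemma 4.** *If $c_2$ is small enough, then with probability at least $0.95$ there are at least $\epsilon n/2$ good indices outside $\Gamma\cup U$.*

*Proof.* Let $R$ contain each row with probability $p=c_2\Lambda/T$, independently of everything else. Call $j\notin B$ *plausible* if it is light, $\tau^2Q(j)\le K$ and $|N(j)\cap R|\le pK/2$. For the fixed matrix $A$, the set $\mathcal P$ of plausible indices is a function $\mathcal P(R,B,F)$ of $R$, $B$ and the record
$$F=\big((t_i)_{i\le m},\ (\nu_i)_{i\in R}\big).$$

By (13) and Markov's inequality, a uniform $j\in B'$ is plausible with probability at least $0.99$. So, with probability at least $0.98$, the set $\mathcal P$ contains at least half of $B'$.

The record has little entropy. By (10), subadditivity and $\chi'\log T\le\Lambda$,
$$\mathsf H(F\mid R)\le Cm\eta\log(1/\eta)+Cpm\le Cc_2\big(3+\log(1/c_2)\big)h\Lambda\le h\Lambda/1000$$
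for small $c_2$. For each $R$, list the values $f$ with $\Pr(F=f\mid R)\ge e^{-h\Lambda/10}$. There are at most $e^{h\Lambda/10}$ of them. By Markov's inequality, $F$ is on the list with probability at least $0.99$.

Given $R$ and $B$, the set $B'$ is a uniform $h$-subset of the complement of $B$. A fixed set of fewer than $\epsilon n$ indices contains at least half of $B'$ with probability at most
$$2^h(2\epsilon)^{h/2}\le e^{-0.19h\Lambda},$$
where we used $\Lambda\ge20$. Apply this to each set $\mathcal P(R,B,f)$ of size below $\epsilon n$ with $f$ on the list. The union bound is $e^{-0.09h\Lambda}\le0.01$. Combining the three estimates, $|\mathcal P|\ge\epsilon n$ with probability at least $0.96$.

Finally, condition on everything except $R$. A plausible index that is not good has $|N(j)|>K$ and $|N(j)\cap R|\le pK/2$. By the Chernoff bound, this happens to a given index with probability at most $e^{-pK/8}\le\epsilon^2$. So there are at most $\epsilon n/4$ such indices, except with probability $4\epsilon\le0.01$. Since $|\Gamma\cup U|=3\epsilon^2n\le\epsilon n/4$, the lemma follows. ∎

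Now let $j$ be uniform outside $\Gamma\cup U$, and let $\lambda=1/D$. With probability at least $0.94-\delta$, the signal $x$ is regular and correctly decoded, and the conclusion of Lemma 4 holds. The probability on the right of (15) is therefore at least $\epsilon/5$.

The signal $x'$ is determined by $\Gamma$, $x_\Gamma$ and the set $U\cup\{j\}$. Given these, $j$ is uniform in that set. The event on the left of (15) requires the particular wrong answer $\mathcal S(x')\setminus\{j\}$, so its probability is at most $\delta/(h+1)\le e^{\Lambda-L}$. Thus $e^{\Lambda-L}\ge e^{-CK-\Lambda}/25$. Since $\Lambda\le T$, we obtain
$$L\le C\Big(T+\frac{T^2}{D^2\chi'}\Big).$$

Because $T\le CL$ and $\Lambda\ge\log(n/k)$, we have $\chi'\ge c\chi$. Hence $T\ge c\min\{L,D\sqrt{\chi L}\}$. Combining this with (16) gives
$$m\ge ck\min\big\{L,\ \max\{1,D\sqrt\chi\}\sqrt L\big\}.$$
Together with (9), this proves Theorem 2. ∎

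## References

[1] J. Haupt and R. Baraniuk, "Robust support recovery using sparse compressive sensing matrices," in *Proc. Conf. on Information Sciences and Systems*, 2011.

[2] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," in *Proc. Conf. on Information Sciences and Systems*, 2008.

[3] A. Gupta, R. Nowak, and B. Recht, "Sample complexity for 1-bit compressed sensing and sparse classification," in *Proc. IEEE ISIT*, 2010.

[4] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[5] P. Li, "One scan 1-bit compressed sensing," arXiv:1503.02346, 2015.

[6] X. Li and A. Mazumdar, "Support recovery in one-bit compressed sensing with near-optimal measurements and sublinear time," arXiv:2511.10777, 2025.

[7] A. Mazumdar and N. Sangwan, "Exact recovery of sparse binary vectors from generalized linear measurements," arXiv:2502.16008, 2025.

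[8] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Information Theory*, vol. 63, no. 1, 2017.

[9] W. Wang, M. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Information Theory*, vol. 56, no. 6, 2010.

[10] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Information and Inference*, 2022.

[11] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," arXiv:1705.00763, 2017.

[12] S. Bansal, A. Bhattacharyya, A. Chaturvedi, and J. Scarlett, "Universal 1-bit compressive sensing for bounded dynamic range signals," arXiv:2202.10611, 2022.

[13] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Information and Inference*, 2017.

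[14] M.-F. Balcan, A. Broder, and T. Zhang, "Margin based active learning," in *Proc. COLT*, 2007.

[15] C. Zhang, "Efficient active learning of sparse halfspaces," in *Proc. COLT*, 2018.

[16] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," in *Proc. IEEE FOCS*, 2022.

[17] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NIPS*, 2014.

[18] J. H. Kim and J. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," *J. Computer and System Sciences*, vol. 56, 1998.

[19] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," in *Proc. IEEE FOCS*, 2012.

[20] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

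[21] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Machine Learning*, vol. 21, 1995.

[22] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. American Mathematical Society*, vol. 97, no. 3, 1986.
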